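# The Exact Batch Complexity of Linear Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batched bandit policy sees its rewards at only $M$ points in time. Guo, Shu, Zhuo and Wang found that, for finitely many arms and for Lipschitz rewards, heavier tails reduce the number of batches needed for near-optimal regret. We determine the whole trade-off between regret and batches for linear rewards on the $d$-dimensional ball, under a bounded central moment of order $1+\varepsilon$. Our bounds match up to logarithmic factors for every dimension, horizon, tail parameter and number of batches on a static grid. They also match for adaptive grids once $M\gtrsim\log\log T$. Beyond that point, regret falls as $M^{-3(1-\varepsilon)/(2+2\varepsilon)}$ until it reaches the sequential rate. This takes $\widetilde\Theta(d^{1/3})$ batches for $1/3\le\varepsilon<1$, and $\widetilde\Theta(d^{2\varepsilon/(3-3\varepsilon)})$ batches for $\varepsilon\le1/3$. The main step is an algorithm that removes the bias of robust mean estimators in an optimal number of rounds. We also obtain the exact trade-offs for adaptive linear regression and for infinite-dimensional ellipsoids, where the batch complexity is a power of the horizon.

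## 1 Introduction

Clinical trials and online experiments are run in a few stages, and their outcomes often have infinite variance. The designer then needs to know how many stages are worth paying for.

Guo, Shu, Zhuo and Wang [1] studied this question for finite-arm and Lipschitz bandits. In the finite-arm case, about $\log\log T/\log\frac{1+\varepsilon}{\varepsilon}$ batches give near-minimax regret over a horizon $T$, and this number decreases as the tails get heavier. Their algorithms estimate each arm from its own samples. When a treatment has many adjustable components, samples must be shared across arms, and the basic model is the linear bandit.

We consider the following setting. The arm set is $\mathcal X=\{x\in\mathbb R^d:|x|\le1\}$. An instance consists of a vector $\theta$ with $|\theta|\le1$ and a measurable family of laws $(\nu_x)$. Each pull of $x$ returns an independent draw $X\sim\nu_x$, where
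$$\mathbb EX=\langle\theta,x\rangle,\qquad \mathbb E|X-\langle\theta,x\rangle|^{1+\varepsilon}\le1 .$$
As in [1], the parameter $\varepsilon\in(0,1]$ is known, and the reward law may depend on the arm but not on time. Put $p=1+\varepsilon$ and $q=(1+\varepsilon)/\varepsilon$, and define
$$K=K(d,M)=d^{q/2}+d^2\max\Big\{1,\frac d{M^3}\Big\}^{q/2-1},\qquad \alpha_M=\frac{1-1/q}{1-q^{-M}},$$
$$\Psi(d,T,M)=\min\big\{T,\;K\,(T/K)^{\alpha_M}\big\}.$$
We prove that $\Psi$ is the minimax regret on static grids, up to logarithmic factors. The exponent $\alpha_M$ is the one found in [1]. The quantity $K$ acts as an effective number of arms, and it depends on the number of batches. Table 1 shows the consequences.

**Table 1.** Minimax regret divided by $T^{1/p}$, for $T\ge d^{1+q/2}$ and $M\ge\log_q\log T$. Entries are tight up to logarithmic factors, for both static and adaptive grids.

| | $\varepsilon=1$ | $1/3\le\varepsilon<1$ | $0<\varepsilon\le1/3$ |
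|---|---|---|---|
| Threshold $M^*$ | $1$ | $d^{1/3}$ | $d^{2\varepsilon/(3-3\varepsilon)}$ |
| $M\le M^*$ | $d$ | $d^{\frac12+\frac1q}M^{-3(\frac12-\frac1q)}$ | $d^{\frac12+\frac1q}M^{-3(\frac12-\frac1q)}$ |
| $M\ge M^*$ | $d$ | $d^{2/q}$ | $d^{1/2}$ |

The contributions are as follows.

- **An optimal algorithm for every batch budget.** It runs in polynomial time on a static grid and attains the whole curve $\Psi$ (Theorem 1).
- **The exact batch complexity.** A matching lower bound (Theorem 3) identifies the thresholds in Table 1, including their change of form at $\varepsilon=1/3$.
- **Two further exact trade-offs.** The minimax error of $M$-stage linear regression has order $\min\{1,(K/T)^{1/q}\}$. On infinite-dimensional ellipsoids, we find the power of $T$ that is the batch complexity (Corollary 2).

**Remark 1.** A robust mean estimate of accuracy $\tau$ costs $\tau^{-q}$ pulls. If its error were centered, it would carry information of order $\tau^{-2}$. For $q>2$, many coarse estimates would therefore be cheaper than a few fine ones. But coarse estimates have a bias, which is an unknown function of the arm. Our two bounds show that $r$ batches can neutralize a bias of about $r^{3/2}|\theta|/\sqrt d$, and no more.

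### 1.1 Related works

The $\log\log T$ batch complexity of finite-arm bandits is established in [2, 3]. For linear bandits with light tails, $O(\log\log T)$ batches also give the worst-case optimal rate, for fixed arms or stochastic contexts [4, 5]. Adversarial contexts force a number of policy changes that grows with $d$ [4]. Our arm set is fixed.

Heavy-tailed bandits were analyzed by Bubeck, Cesa-Bianchi and Lugosi [6], and the linear case by [7, 8]. The closest work is that of Tajdini, Scarlett and Jamieson [9]. They prove regret $\widetilde O(d^{1/2+1/q}T^{1/p})$ by phased elimination, and a lower bound $\Omega(d^{2/q}T^{1/p})$ that also holds on the ball. They conjecture that the latter is the minimax rate. The recent paper [10] lists the same two bounds for the classical problem. By Table 1, on the ball their upper bound is the correct rate with polylogarithmically many batches. Their lower bound is the correct rate when $\varepsilon\ge1/3$ and $M\ge d^{1/3}$.

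We borrow several ideas from optimization and probability.

- Revealing one hidden vector per round goes back to Nemirovski's lower bound for parallel convex optimization [11]; see also [12].
- Reweighting Gaussian queries, to estimate gradients at nearby points chosen later, is the ReSQue method of Carmon et al. [13].
- Our iteration is a heavy-ball method with the damping of Alvarez et al. [14]. Cutkosky, Mehta and Orabona [15] use momentum to make the average gradient of a nonconvex function small.
- Absorbing noise into a shrinking Gaussian smoothing, with drift controlled by entropy, follows the Föllmer process [16].

### 1.2 Organization

Section 2 collects preliminaries. Section 3 describes the algorithms, Section 4 states their guarantees, and Section 5 proves them. Sections 6 and 7 state and prove the lower bounds. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

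The gap of an arm is $\operatorname{gap}(x)=|\theta|-\langle\theta,x\rangle$, and the regret is $R_T=\mathbb E\sum_{t\le T}\operatorname{gap}(x_t)$. An $M$-batch policy has a grid $0=t_0\le t_1\le\dots\le t_M=T$. Its actions in $(t_{j-1},t_j]$ depend only on its own randomness and on the rewards up to $t_{j-1}$. The grid is *static* if it is fixed in advance, and *adaptive* if $t_j$ is chosen at time $t_{j-1}$. We assume $T\ge2$.

We write $|\cdot|_F$ for the Frobenius norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$. The vector $G$ is standard Gaussian, with law $\gamma$. The projection of $t$ onto $[-b,b]$ is $\operatorname{clip}(t,b)$. Constants $C$ are absolute, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. The symbol $\Lambda$ denotes a factor $C_\varepsilon\log^{C_\varepsilon}(2dT)$, and $\widetilde\Theta$ hides such factors. All of these may change from line to line.

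### 2.1 Robust mean estimators

**Lemma 1** (Lemma 2 in [6]). *Let $\tau,\pi\in(0,1]$. Given $\lceil C_\varepsilon\tau^{-q}\log(2/\pi)\rceil$ independent samples from a law whose central $p$-th moment is at most $1$, the median of means is within $\tau$ of the mean with probability at least $1-\pi$.*

We use these estimates through the following abstraction.

**Definition 1.** An *oracle of tolerance $L$ for $\theta$* answers a query $z\in\mathbb R^d$ with a random number $V(z)$ such that $|V(z)-\langle\theta,z\rangle|\le L$. Given the past, the law of the answer depends only on $z$. The *bias* of the oracle is $f(z)=\mathbb EV(z)-\langle\theta,z\rangle$.

### 2.2 Gaussian smoothing

**Lemma 2.**

(a) *If $|f|\le L$ and $v\ge1$, then $U(x)=\mathbb Ef(x+\sqrt v\,G)$ satisfies $|\nabla^jU|_F\le\sqrt{j!}\,L$ for every $j\ge0$.*

(b) *If $\psi$ is smooth with $|\nabla^2\psi|_F\le H$ everywhere, and $Q$ is a law with mean $m_Q$, then*
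$$\mathbb E_Q\psi\le\mathbb E\psi(G)+\langle m_Q,\mathbb E\nabla\psi(G)\rangle+4H\big(1+\mathrm{KL}(Q\|\gamma)\big).$$

## 3 The Algorithms

Gaussian queries around a point $c$ estimate $\theta+\nabla U(c)$, where $U$ is the smoothed bias. Since $U$ is bounded, a particle that descends $U$ for long enough sees a small average gradient. Averaging the estimates along its path then recovers $\theta$.

Descending $U$ requires subtracting the unknown $\theta$ from each estimate. For this we use *seeds*, which are nearly Gaussian vectors with a small mean proportional to $\theta$. We compensate for their noise by reducing the smoothing variance. The seeds come from the same estimation problem in a smaller dimension.

### 3.1 Removing the bias in few rounds

Let $1/\delta$ and $r$ be positive integers. Set
$$N=r^3,\quad m=N/\delta,\quad a=\delta^3,\quad L=\delta^5\sqrt N,\quad \eta=\frac a{\sqrt N},\quad \beta=r^{-5/2},\quad\rho=\frac1{\delta^2N},\quad v_k=2-\frac kN .$$
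Starting from $c_0=u_0=0$, the algorithm performs the steps $k=0,\dots,N-1$ of the iteration
$$c_{k+1}=c_k-\eta u_k-\beta g_k+\frac{Y_{k+1}}{\sqrt N},\qquad u_{k+1}=(1-\rho)u_k+\rho g_k. \tag{3.1}$$
The seeds $Y_k$ and the gradient estimates $g_k$ are defined as follows.

**Algorithm 1 (one level).** The input is a matrix $\Xi\in\mathbb R^{m\times d}$ with rows $\xi_i$, an estimate $y$ of $\Xi\theta$, and an oracle of tolerance $L$ for $\theta$.

1. Draw conditionally independent signs $\sigma_i$ with means $\mu_i=\operatorname{clip}(ay_i,\delta^2)$. Let $Y_1,\dots,Y_m$ be the vectors $\sigma_i\xi_i$ in uniformly random order.
2. Start a round at the current step $k_0$. Compute planned points $\bar c_k$ for $k_0\le k<\min\{k_0+r^2,N\}$ by running (3.1) from $(c_{k_0},u_{k_0})$ with all further $g_k$ set to zero.
3. For each planned $k$ and each $i\le d$, draw $G_{k,i}\sim\gamma$. Make all the queries for $Z_{k,i}=V(\bar c_k+\sqrt{v_k}\,G_{k,i})-V(\bar c_k)$ at once, with two fresh calls for each pair $(k,i)$.
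4. For $k=k_0,k_0+1,\dots$, put $h_k=(c_k-\bar c_k)/\sqrt{v_k}$ and perform (3.1) with
$$g_k=\frac1{d\sqrt{v_k}}\sum_{i=1}^dZ_{k,i}\,(G_{k,i}-h_k)\,e^{\langle h_k,G_{k,i}\rangle-|h_k|^2/2}.$$
End the round after step $k$ if the planned points are used up, or if $|g_{k_0}+\dots+g_k|>1/(2\beta)$. In the latter case, call the round *interrupted*. Discard unused answers, and return to step 2 if steps remain.
5. Output the projection of $\frac1N\sum_{k<N}u_k$ onto the ball of radius $2$. If the $N$ steps are not finished after $2r$ rounds, stop and output $0$.

### 3.2 Recursion over the dimension

Take $\delta=1/\lceil C_0\log(2d)\rceil$, where $C_0$ is a large absolute constant. Let $r$ be a power of $1/\delta$ with $\delta^{-5}\le r\le\delta d^{1/3}$. Put $r_j=\delta^jr$ for $0\le j<J$, where $J$ is defined by $r_{J-1}=\delta^{-5}$. Put $d_0=d$ and $d_{j+1}=r_j^3/\delta$. Then $J\le\log_2d$, $d_{j+1}\le\delta^2d_j$ and $d_J=\delta^{-16}$.

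**Algorithm 2 (recursive estimator).** The input is access to oracles of any tolerance for a vector $\theta^{(0)}$ with $|\theta^{(0)}|\le1$.

1. Draw independent standard Gaussian matrices $\Xi_j\in\mathbb R^{d_{j+1}\times d_j}$, and let $\theta^{(j+1)}=\Xi_j\theta^{(j)}/\sqrt{d_{j+1}}$. An oracle $V$ for $\theta^{(j)}$ gives the oracle $z\mapsto V(\Xi_j^\top z/\sqrt{d_{j+1}})$ for $\theta^{(j+1)}$, with the same tolerance.
2. Estimate $\theta^{(J)}$ by querying $\sqrt{d_J}$ times each coordinate vector, with tolerance $\delta$. Project onto the ball of radius $2$ to obtain $\hat\theta^{(J)}$.
3. For $j=J-1,\dots,0$, obtain $\hat\theta^{(j)}$ from Algorithm 1 in dimension $d_j$, with parameter $r_j$, matrix $\Xi_j$ and $y=\sqrt{d_{j+1}}\,\hat\theta^{(j+1)}$.

Simulating the oracles by Lemma 1 gives part (b) of the next statement. Write $K_1=d^{1+q/2}$.

**Proposition 1.** *Let $A$ be symmetric with $x_0+A\mathcal X\subset\mathcal X$. There are estimators of $A\theta$ that pull only arms in $x_0+A\mathcal X$, have deterministic batch sizes, and achieve the following with probability at least $1-T^{-2}$.*

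(a) *For $\tau\le1$, one batch of $\Lambda K_1\tau^{-q}$ pulls gives error at most $\tau$.*

(b) *If $|A\theta|\le\Delta\le3$ for a known $\Delta$, then for every $R\ge1$, at most $R$ batches and $\Lambda K(d,R)\Delta^{-q}$ pulls in total give error at most $\Delta/150$.*

### 3.3 The policy and its communication time points

A *cap* is a set $\mathcal C=\{x\in\mathcal X:\langle u,x\rangle\ge1-h\}$ with $|u|=1$ and $0<h\le2$. We associate with it
$$x_0=\Big(1-\frac h2\Big)u,\qquad A=\frac h4uu^\top+\frac{\sqrt h}4(I-uu^\top).$$
A cap is *$\Delta$-good* if it contains every arm of gap at most $\Delta$, and all its arms have gap at most $3\Delta$. The ball $\mathcal X$ is a $2$-good cap.

**Lemma 3.** *Every cap contains $x_0+A\mathcal X$. If it is $\Delta$-good, then $|A\theta|\le3\Delta/2$. If also $\Delta'\le\Delta$ and $|A(\hat\theta-\theta)|\le\Delta'/48$, then $\{x\in\mathcal X:|\hat\theta|-\langle\hat\theta,x\rangle\le2\Delta'\}$ is a $\Delta'$-good cap.*

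**Algorithm 3 (the policy).** Let $J_0=\lceil\log_2T\rceil$. Start with the cap $\mathcal X$ and $\Delta_0=2$. In phase $j\ge1$, estimate $A\theta$ on the current cap to accuracy $\Delta_j/48$. Then pass to the cap given by Lemma 3 with $\Delta'=\Delta_j$. Stop at time $T$. There are two schedules.

- **Few batches ($M<J_0$).** If $T\le K_1$, play arbitrarily. Otherwise put $s_0=1$, $s_j=(T/K_1)^{\alpha_M}s_{j-1}^{1/q}$ and $\Delta_j=2s_j^{-1/q}$. Run $M-1$ phases with Proposition 1(a), and play any arm of the final cap in the last batch. This is the grid of [1], rescaled.
- **Many batches ($M\ge J_0$).** Put $\Delta_j=2^{1-j}$. Use Proposition 1(b) with $\Delta=3\Delta_j$ and $R=\lfloor M/J_0\rfloor$. Pad phase $j$ with pulls of $x_0$ so that it has at least $2^j$ pulls.

## 4 Performance Guarantees

**Theorem 1.** *For all $\varepsilon\in(0,1]$ and all $d,T,M$, Algorithm 3 uses a static grid with at most $M$ batches. On every instance,*
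$$R_T\le\Lambda\,\Psi(d,T,M).$$

**Theorem 2.** *For all $\varepsilon\in(0,1]$ and all $d,T,M$, there is an estimator that uses at most $T$ pulls in at most $M$ batches and satisfies, on every instance,*
$$\mathbb E|\hat\theta-\theta|\le\Lambda\min\{1,(K/T)^{1/q}\}.$$

### 4.1 Findings and an illustrative example

Batches have two separate uses. The first $\log_q\log T$ batches bring the exponent of $T$ down to $1/p$. Heavier tails shorten this stage, as observed in [1]. Further batches reduce $K$, and they do so only when $\varepsilon<1$. The following cases are in the regime of Table 1.

- **Finite variance ($\varepsilon=1$).** The regret is $d\sqrt T$ for every $M$.
- **Moderately heavy tails ($\varepsilon=1/2$).** The regret is $d^{5/6}M^{-1/2}T^{2/3}$. It reaches its floor $d^{2/3}T^{2/3}$ at $M=d^{1/3}$.
- **Very heavy tails ($\varepsilon=1/5$).** The regret is $d^{2/3}M^{-1}T^{5/6}$. It reaches its floor $d^{1/2}T^{5/6}$ at $M=d^{1/6}$.

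The number of useful batches is therefore not monotone in the heaviness of the tails.

## 5 Upper bound analysis

### 5.1 Preliminary analysis

We first analyze Algorithm 1. Throughout this subsection, assume that:

- $\delta$ is below a small absolute constant, $\delta^{-5}\le r\le\delta d^{1/3}$, and $\theta$ is fixed with $|\theta|\le2$;
- $\Xi$ is standard Gaussian, and $y$ is any random vector, possibly dependent on $\Xi$, with $e_0:=\|y-\Xi\theta\|/\sqrt m\le4$.

The parameters satisfy $1\le L\le\sqrt d$ and
$$L\eta=\rho L^2=\delta^8,\quad \frac LN=\delta^2\eta,\quad \frac\beta\eta=\frac1{\delta^3r}\le\delta^2,\quad \eta\rho r^2=\delta\beta,\quad\rho\le\delta^{13},\quad\beta L=\frac{\delta^5}r. \tag{5.1}$$

For $k<m$, let $Q_k$ be the law of $Y_{k+1}$ given $Y_1,\dots,Y_k$. Denote its mean by $a\theta_k$, and put $H_k=\mathrm{KL}(Q_k\|\gamma)$.

**Lemma 4.** *The sequence $(\theta_k)$ is a martingale, $\|\theta_N-\theta\|\le e_0+C\delta$, and $\sum_{k<N}\mathbb EH_k\le N$.*

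*Proof.* The seeds are exchangeable. Hence $a\theta_k=\mathbb E[Y_m\mid Y_1,\dots,Y_k]$, which is a martingale.

A sign with mean $\mu$ has divergence at most $(\mu^2+\mu^4)/2$ from a uniform sign. With uniform signs, $Y=(Y_1,\dots,Y_m)$ would have law $\gamma^m$. By data processing,
$$\mathrm{KL}(Y\|\gamma^m)\le\tfrac12\sum_i\mathbb E(\mu_i^2+\mu_i^4)\le m .$$
Divergence from a product measure is superadditive over the $m/N$ blocks of length $N$, and these blocks have the same law. So the first block has divergence at most $N$. By the chain rule, this is the third claim.

Let $x_i=\langle\theta,\xi_i\rangle$. Then $\mathbb Ex_i^2=|\theta|^2$ and $\sum_i\mathbb E\langle\theta,Y_i\rangle=\sum_i\mathbb E\mu_ix_i$. Therefore
$$\mathrm{KL}\big(Y\|\mathcal N(a\theta,I)^m\big)=\mathrm{KL}(Y\|\gamma^m)-a\sum_i\mathbb E\mu_ix_i+\frac{ma^2|\theta|^2}2\le\frac12\sum_i\mathbb E\big[(\mu_i-ax_i)^2+\mu_i^4\big].$$
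We have $\mu_i=a\operatorname{clip}(y_i,1/\delta)$ and $\mu_i^4\le a^2\delta^2$. Clipping is $1$-Lipschitz, and $|\operatorname{clip}(x_i,1/\delta)-x_i|\le\delta x_i^2/4$, which has $L^2$ norm at most $2\delta$. The right side is thus at most $ma^2(e_0+3\delta)^2/2$.

Any law $Q$ satisfies $\mathrm{KL}(Q\|\mathcal N(b,I))\ge|m_Q-b|^2/2$. By the chain rule and the martingale property, the left side is at least
$$\frac{a^2}2\sum_{k<m}\|\theta_k-\theta\|^2\ge\frac{a^2}2(1-\delta)\,m\,\|\theta_N-\theta\|^2 .$$
Comparing the two bounds gives the second claim. ∎

We analyze the iteration without the limit of $2r$ rounds, and restore that limit at the end. Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$ and by the Gaussian vectors and answers used in steps $0,\dots,k-1$. Write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$.

The points $c_k$ and $\bar c_k$, and the start of the round containing step $k$, are $\mathcal F_k$-measurable. Discarded answers play no role, so we may regard the queries of step $k$ as made at step $k$. Given $\mathcal F_k$, these queries and their answers are independent of the remaining seeds. The conditional law of those seeds depends only on $Y_1,\dots,Y_k$. In particular, $(\theta_k)$ is an $(\mathcal F_k)$-martingale.

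Let $f$ be the bias of the oracle, and define
$$U_k(x)=\mathbb Ef(x+\sqrt{v_k}\,G),\qquad B_k=\nabla U_k(c_k),\qquad\zeta_k=g_k-\theta-B_k .$$

**Lemma 5.** *We have $\mathbb E_k\zeta_k=0$, $\mathbb E_k\zeta_k\zeta_k^\top\preceq(CL^2/d)I$ and $\mathbb E_k|\zeta_k|^4\le CL^4$.*

*Proof.* Solving (3.1) within a round gives
$$c_k-\bar c_k=-\sum_{l=k_0}^{k-1}\omega_{k-1-l}\,g_l,\qquad\omega_j=\beta+\eta\big(1-(1-\rho)^j\big).$$
The weights are monotone. By (5.1), they lie in $[\beta,2\beta]$ for $j\le r^2$. The round has not ended before step $k$, so all partial sums of $g_{k_0},\dots,g_{k-1}$ have norm at most $1/(2\beta)$. Summation by parts gives $|h_k|\le1$.

The exponential weight in $g_k$ changes the law of $G_{k,i}$ to $\mathcal N(h_k,I)$. Hence
$$\mathbb E_kg_k=v_k^{-1/2}\,\mathbb E_G\Big[\big(\langle\theta,c_k+\sqrt{v_k}G\rangle+f(c_k+\sqrt{v_k}G)\big)G\Big]=\theta+B_k.$$

Given $\mathcal F_k$, the vector $g_k$ is an average of $d$ independent copies of a vector $X$. We have $|Z_{k,i}|\le2L+\sqrt2|\langle\theta,G_{k,i}\rangle|$ and $|h_k|\le1$. Hölder's inequality gives $\mathbb E_k\langle X,u\rangle^4\le CL^4$ for every unit vector $u$. This proves the covariance bound, and it gives $\mathbb E_k|X|^4\le Cd^2L^4$. The last claim follows because a sum of $d$ centered i.i.d. vectors has fourth moment at most $3d^2$ times that of one term. ∎

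The next lemma is the main estimate. The coefficient $1$ in front of $e_0$ allows it to be applied at every level of the recursion.

**Lemma 6.** *The output of Algorithm 1 satisfies $\|\hat\theta-\theta\|\le e_0+C\delta$. With probability at least $1-C\delta^2$, all its queries have norm at most $\sqrt d/\delta$.*

*Proof.* We divide the proof into four parts.

**Part I: one step.** Put $w_k=u_k-\theta$ and $D_k=-\eta u_k-\beta(\theta+B_k)$, so that
$$c_{k+1}=c_k+D_k+Y_{k+1}/\sqrt N-\beta\zeta_k .$$
For any fixed $x$, Taylor's formula, Lemma 2(a) and Lemma 5 give
$$\mathbb E_kU_{k+1}(x-\beta\zeta_k)-U_{k+1}(x)\le CL\Big(\frac{\beta^2L^2}{\sqrt d}+\beta^3L^3\Big)\le\frac{CL}N .$$
Here the second-order term is bounded by the product of the Frobenius norms of the Hessian and the covariance. The last inequality uses $\beta L\le1/r$ and $\sqrt d\ge r$.

Next apply Lemma 2(b) with $Q=Q_k$ and $\psi(z)=U_{k+1}(c_k+D_k+z/\sqrt N)$, for which $H=\sqrt2L/N$. Since $v_k=v_{k+1}+1/N$,
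$$\mathbb E\psi(G)=U_k(c_k+D_k),\qquad\mathbb E\nabla\psi(G)=\nabla U_k(c_k+D_k)/\sqrt N .$$
The vectors $\zeta_k$ and $Y_{k+1}$ are conditionally independent, so the two bounds combine:
$$\begin{aligned}
\mathbb E_kU_{k+1}(c_{k+1})&\le U_k(c_k+D_k)+\eta\langle\theta_k,\nabla U_k(c_k+D_k)\rangle+\frac{CL}N(1+H_k)\\
&\le U_k(c_k)+\langle B_k,D_k+\eta\theta_k\rangle+CL\big(|D_k|^2+\eta^2|\theta_k|^2\big)+\frac{CL}N(1+H_k).
\end{aligned}$$
From the definition of $D_k$,
$$\langle B_k,D_k+\eta\theta_k\rangle\le-\eta\langle B_k,w_k\rangle+\eta\langle B_k,\theta_k-\theta\rangle-\tfrac\beta2|B_k|^2+2\beta,$$
$$|D_k|^2\le C\big(\eta^2|w_k|^2+\eta^2+\beta^2|B_k|^2\big).$$
The momentum obeys
$$w_{k+1}=w_k+\rho(B_k+\zeta_k-w_k), \tag{5.2}$$
and therefore
$$\frac\eta{2\rho}\big(\mathbb E_k|w_{k+1}|^2-|w_k|^2\big)\le\eta\langle w_k,B_k\rangle-\eta|w_k|^2+\eta\rho\big(|B_k|^2+|w_k|^2+CL^2\big).$$
Define the energy $\Phi_k=U_k(c_k)+\frac\eta{2\rho}|w_k|^2$. When these bounds are added, the terms $\eta\langle w_k,B_k\rangle$ cancel. Using (5.1) for the remaining terms,
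$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\eta(1-\delta)|w_k|^2-\frac\beta4|B_k|^2+\eta\langle B_k,\theta_k-\theta\rangle+C\eta\delta^2\big(1+|\theta_k|^2+H_k\big). \tag{5.3}$$

**Part II: the error.** Put
$$W^2=\frac1N\sum_{k<N}\|w_k\|^2,\qquad\Gamma^2=\frac1N\sum_{k<N}\|B_k\|^2,\qquad e_1=\|\theta_N-\theta\|.$$
By Lemma 4, $e_1\le e_0+C\delta\le5$ and $\|\theta_k\|\le7$ for $k\le N$. The martingale property gives
$$\mathbb E\langle B_k,\theta_k-\theta\rangle=\mathbb E\langle B_k,\theta_N-\theta\rangle .$$
This identity is the purpose of the random order of the seeds. Their error now meets only the average of the $B_k$, although individual $B_k$ may be large.

Let $\bar B,\bar w,\bar\zeta$ denote averages over $k<N$. Sum (5.3) and divide by $\eta N$. Using $|U_k|\le L$, $|w_0|\le2$ and Lemma 4, we get
$$(1-\delta)W^2+\frac\beta{4\eta}\Gamma^2+\frac{\delta^2}2\|w_N\|^2\le\mathbb E\langle\bar B,\theta_N-\theta\rangle+C\delta^2 .$$
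By (5.2), $\bar B=\bar w+\delta^2(w_N-w_0)-\bar\zeta$. Here $\|\bar w\|\le W$ and $\|\bar\zeta\|\le CL/\sqrt N=C\delta^5$. Also $e_1\delta^2\|w_N\|\le\frac{\delta^2}2\|w_N\|^2+C\delta^2$. Hence
$$(1-\delta)W^2+\frac\beta{4\eta}\Gamma^2\le e_1W+C\delta^2 .$$
Solving this inequality gives
$$\|\bar w\|\le W\le e_0+C\delta,\qquad\Gamma^2\le C\eta/\beta=C\delta^3r. \tag{5.4}$$

**Part III: the number of rounds.** The number of interrupted rounds is at most
$$4\beta^2\sum_{\text{rounds}}\Big|\sum_{k\in\text{round}}g_k\Big|^2\le8\beta^2r^2\sum_{k<N}|\theta+B_k|^2+8\beta^2\sum_{\text{rounds}}\Big|\sum_{k\in\text{round}}\zeta_k\Big|^2 .$$
The cross terms in the last sum have mean zero, because the start of the round containing $k$ is $\mathcal F_k$-measurable. Since $\beta^2r^2N=1$, the expectation is at most
$$C(1+\Gamma^2)+C\beta^2L^2N\le C\delta^3r.$$
At most $r+1$ rounds are not interrupted. By Markov's inequality, more than $2r$ rounds are needed with probability at most $C\delta^3$. Stopping after $2r$ rounds therefore adds at most $C\delta^{3/2}$ to the error. The final projection does not increase the error, so (5.4) proves the first claim.

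**Part IV: the size of the queries.** Let $S=\max_{k\le N}|\sum_{l<k}g_l|$. Summation by parts gives $|u_k|\le2\rho S$. Every planned point therefore satisfies
$$|\bar c_k|\le|\Xi|_{\rm op}+\eta\sum_{l<N}|u_l|+\beta S+\eta r^2\cdot2\rho S .$$
The first term bounds the contribution of the seeds, and has $L^2$ norm at most $C\sqrt d$. The second has $L^2$ norm at most $\eta N(W+2)\le C\sqrt d$. The last two sum to at most $3\beta S$. By Doob's inequality and (5.4),
$$\beta\|S\|\le\beta\big(N(2+\Gamma)+CL\sqrt N\big)\le Cr .$$
The first $2r$ rounds draw at most $2d^2$ vectors $G_{k,i}$, and the largest of their norms has $L^2$ norm at most $C\sqrt d$. Chebyshev's inequality gives the second claim. ∎

### 5.2 Proof of Proposition 1

For $x\in\mathcal X$, we estimate $\langle A\theta,x\rangle$ by applying Lemma 1 to the arms $x_0\pm Ax$ and halving the difference. Doing so for each coordinate vector, with accuracy $\tau/\sqrt d$, proves (a).

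For (b), note that
$$K_1\le\min\{d,R^{3(q/2-1)}\}\,K(d,R). \tag{5.5}$$
If $\min\{R/5,\delta d^{1/3}\}<\delta^{-5}$, then $K_1\le\Lambda K(d,R)$ and (a) suffices. Otherwise let $r$ be the largest power of $1/\delta$ not exceeding this minimum, so that $K(d,r)\le\Lambda K(d,R)$. Run Algorithm 2 on $\theta^{(0)}=A\theta/\Delta$. It uses at most $1+\sum_j2r_j\le5r\le R$ rounds.

**Accuracy.** The variable $|\theta^{(j)}|^2$ is $|\theta^{(0)}|^2$ times a product of independent variables $\chi^2_{d_i}/d_i$. Its mean is at most $1$, and its variance is at most $\prod_i(1+2/d_i)-1\le C\delta^{16}$. Hence
$$\mathbb E\big[|\theta^{(j)}|^2\mathbf 1\{|\theta^{(j)}|>2\}\big]\le C\delta^{16}.$$
Let $E_j=\|\hat\theta^{(j)}-\theta^{(j)}\|$, and condition on $\Xi_0,\dots,\Xi_{j-1}$. If $|\theta^{(j)}|\le2$, then Lemma 6 applies, because $|\hat\theta^{(j+1)}|\le2$ ensures $e_0\le4$. Otherwise the error is at most $2|\theta^{(j)}|$. Minkowski's inequality gives $E_j\le E_{j+1}+C\delta$. Similarly $E_J\le C\delta$.

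Thus $E_0\le C(J+1)\delta\le1/1500$ when $C_0$ is large. In particular, the error is at most $1/450$ with probability at least $0.9$.

**Range of the queries.** With probability at least $1-e^{-d_{j+1}/2}$, the Gaussian matrix bound [17] gives
$$|\Xi_j|_{\rm op}\le\sqrt{d_j}+2\sqrt{d_{j+1}}\le(1+2\delta)\sqrt{d_j}.$$
On these events, a query $z$ at level $j$ becomes a query at level $0$ of norm at most $(1+2\delta)^J\sqrt{d/d_j}\,|z|\le2\sqrt{d/d_j}\,|z|$. By Lemma 6, all queries at level $0$ have norm at most $\varrho=2\sqrt d/\delta$, except with probability $CJ\delta^2\le0.05$.

**Simulating the oracles.** Consider a query $z$ of tolerance $L$. If $|z|\le\varrho$, estimate $\langle A\theta,z/\varrho\rangle$ to accuracy $L\Delta/\varrho\le1$ from fresh pulls, and multiply by $\varrho/\Delta$. This takes $\Lambda(\varrho/(L\Delta))^q$ pulls. If $|z|>\varrho$, spend these pulls on $x_0$ and answer $0$.

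For the analysis, project each answer onto $[\langle\theta^{(0)},z\rangle-L,\langle\theta^{(0)},z\rangle+L]$. This gives an oracle in the sense of Definition 1. There are at most $Cd^2$ calls. We can therefore choose $\Lambda$ so that, with probability at least $0.95$, the projection changes no answer with $|z|\le\varrho$. The real run then has error at most $1/450$ with probability at least $0.8$.

Run $C\log T$ independent copies in the same batches. Return an estimate that lies within $2/450$ of more than half of the estimates, or $0$ if there is none. By Hoeffding's inequality, its error is at most $1/150$ with probability at least $1-T^{-2}$. Finally, multiply it by $\Delta$.

**Number of pulls.** Pad level $j$ with pulls of $x_0$, so that it has exactly $2r_j$ rounds of $2d_jr_j^2$ calls. The batch sizes are then deterministic. Level $j$ has tolerance $\delta^5r_j^{3/2}$, and $d_j=r_j^3/\delta^4$ for $1\le j<J$. The number of pulls is thus at most
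$$\Lambda\frac{d^{q/2}}{\Delta^q}\Big(d\,r^{3-3q/2}+\sum_{j=1}^{J-1}r_j^{6-3q/2}+1\Big)\le\Lambda\frac{d^{q/2}}{\Delta^q}\big(d\,r^{3-3q/2}+1\big)=\Lambda\frac{K(d,r)}{\Delta^q}.$$
Here we used $r_j^{6-3q/2}\le\max\{1,r^{6-3q/2}\}$ and $r^3\le d$. ∎

### 5.3 Proof of Theorem 1

Both schedules have at most $J_0$ phases and at most $M$ batches, all of deterministic size. Failures of Proposition 1 contribute at most $2T\cdot J_0T^{-2}\le2$ to the regret. In the absence of a failure, Lemma 3 shows that every arm pulled in phase $j$ has gap at most $3\Delta_{j-1}$. We also use the trivial bound $R_T\le2T$.

Suppose $M<J_0$. If $T>K_1$, phase $j$ has at most $\Lambda K_1s_j$ pulls. This also holds for the last batch, because $K_1s_M=T$. Each batch therefore costs at most
$$\Lambda K_1s_js_{j-1}^{-1/q}=\Lambda K_1(T/K_1)^{\alpha_M}.$$
In every case, $R_T\le\Lambda\min\{T,K_1^{1-\alpha_M}T^{\alpha_M}\}$. By (5.5), $K_1\le\Lambda K$, which gives the claim.

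Suppose $M\ge J_0$. Then $K(d,R)\le\Lambda K$, and
$$R_T\le2+\sum_{j\ge1}12\cdot2^{-j}\min\{T,\Lambda K2^{jq}\}\le\Lambda K^{1/q}T^{1/p}.$$
The claim follows because $\alpha_M\ge1/p$. ∎

### 5.4 Proof of Theorem 2

We may assume $T\ge\Lambda K$, since otherwise $\hat\theta=0$ suffices. If $M<J_0$, use Proposition 1(a) and (5.5).

Otherwise start from $\hat\theta_0=0$. Given $|\theta-\hat\theta_j|\le2^{-j}$, subtract $\langle\hat\theta_j,x\rangle$ from the rewards, which leaves their central moments unchanged. Proposition 1(b), with $A=I$, $\Delta=2^{-j}$ and $R=\lfloor M/J_0\rfloor$, yields $\hat\theta_{j+1}$ from $\Lambda K2^{jq}$ pulls. Stop after $J_0$ stages, or when the next stage would exceed the budget. The error is at most $\max\{1/T,\Lambda(K/T)^{1/q}\}$, except with probability $J_0T^{-2}$. Projecting onto $\mathcal X$ bounds the error by $2$ on the exceptional event. ∎

## 6 Lower Bounds

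**Theorem 3.** *Let $c=c_\varepsilon/\sqrt{\log(2d)}$. For all $\varepsilon\in(0,1]$ and all $d,T,M$, the following hold.*

(a) *Every $M$-batch policy on a static grid has an instance with $R_T\ge c\,\Psi(d,T,M)$.*

(b) *Every $M$-batch policy on an adaptive grid has an instance with $R_T\ge c\min\{T,K^{1/q}T^{1/p}\}$.*

(c) *Every estimator that uses $T$ pulls in $M$ adaptive batches has an instance with $\mathbb E|\hat\theta-\theta|\ge c\min\{1,(K/T)^{1/q}\}$.*

For $\varepsilon<1$, let $\kappa=\min\big\{\frac13,\frac{2\varepsilon}{3(1-\varepsilon)}\big\}$.

**Corollary 1.** *Let $\varepsilon<1$, $T\ge d^{1+q/2}$ and $M\ge\log_q\log T$. For both kinds of grid, the minimax regret is*
$$\widetilde\Theta\Big(\max\{d^{1/2},d^{2/q}\}\,\max\{1,d^\kappa/M\}^{3(1/2-1/q)}\,T^{1/p}\Big).$$

**Corollary 2.** *Fix $b>0$. Let the arm set be $\{x\in\ell^2:\sum_ii^{2b}x_i^2\le1\}$, and let $\theta\in\ell^2$ satisfy $|\theta|\le1$. Let $M\ge\log_q\log T$, and let $d_*$ be the largest integer with $d_*^{bq}K(d_*,M)\le2T$. For both kinds of grid, the minimax regret is $\widetilde\Theta(Td_*^{-b})$, with constants that may also depend on $b$.*

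To read Corollary 2, let $\varepsilon<1$ and $s=bq+\max\{2,q/2\}$. The sequential regret has order $T^{1-b/s}$, and attaining it takes $\widetilde\Theta(T^{\kappa/s})$ batches. For example, when $\varepsilon=1/2$ and $b=1$, the regret $T^{4/5}$ takes $T^{1/15}$ batches. With polylogarithmically many batches, the best regret is $T^{9/11}$.

## 7 Lower bound analysis

All the lower bounds follow from one lemma.

**Lemma 7.** *Let $n\ge0$ and $0<\Delta\le c_\varepsilon(\log 2d)^{-1/2}\min\{1,(K/n)^{1/q}\}$. There is a prior on instances with $|\theta|\le20\Delta$ that has the following property. Every arm $\hat x$ computed from $n$ pulls in at most $M$ adaptive batches satisfies $\mathbb E\operatorname{gap}(\hat x)\ge\Delta/3$.*

The quantity $K$ is a sum of two terms, so it suffices to prove the lemma with each term in place of $K$. We use the following fact in both cases. If $I$ is a Bernoulli variable with mean $\pi$, then $I/\pi$ has mean $1$ and $L^p$ norm $\pi^{-1/q}$.

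### 7.1 The term that does not depend on $M$

Let $\theta$ be uniform on $\{\pm\Delta/\sqrt d\}^d$. At an arm of mean $\mu$, let the reward be $\mu/|2\mu|^q$ with probability $|2\mu|^q$, and zero otherwise. Its $L^p$ norm is at most $1/2$, so the moment condition holds.

Consider the run in which every reward is zero. Its actions and output are independent of $\theta$. By Khintchine's inequality, the real run differs from it with probability at most $n(2\sqrt q\,\Delta/\sqrt d)^q$. This is at most $1/4$ when $c_\varepsilon$ is small. Hence $\mathbb E\langle\theta,\hat x\rangle\le\Delta/2$, and $\mathbb E\operatorname{gap}(\hat x)\ge\Delta/2$.

### 7.2 The term that depends on $M$

**The instances.** Define
$$\ell^2=2\log(800\,d^{2+q/2}),\qquad\sigma=10\Delta\sqrt{M/d},\qquad\chi=2\sigma\ell,$$
$$\lambda=\min\big\{1,(M+1)\ell\sqrt{M/d}\big\},\qquad\tau=20\lambda\Delta .$$
Then $\lambda\ge d^{-1/2}$, and $\lambda^{2-q}\ge(2\ell)^{2-q}\max\{1,d/M^3\}^{q/2-1}$. For small $c_\varepsilon$, the assumption on $\Delta$ therefore gives
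$$160\Delta\le1,\qquad n(160\Delta)^q\le d^2\lambda^{2-q}\le d^{1+q/2}. \tag{7.1}$$

Draw $\theta\sim\mathcal N(0,\Delta^2I/d)$. Draw noisy copies $\phi_j=\theta+\sigma G_j$ for $j\le M$, with independent $G_j\sim\gamma$. Put $F_0=0$, and define $F_1,\dots,F_M$ as follows.

- If $\lambda<1$, let $F_j(x)$ be the projection of $F_{j-1}(x)$ onto the interval $\langle\phi_j,x\rangle\pm j\chi$. In this case $\tau=(M+1)\chi$ and $M\le d$.
- If $\lambda=1$, let $F_j=0$ for all $j$.

In both cases, let $F(x)$ be the projection of $F_M(x)$ onto $\langle\theta,x\rangle\pm\tau$. The function $F_j$ is determined by $\phi_1,\dots,\phi_j$.

Let $\pi_1=(160\Delta)^q$ and $\pi_2=(8\tau)^q\le\pi_1$. For each pull, draw Bernoulli variables $I'\le I$ with means $\pi_2$ and $\pi_1$. Independently, draw a sign $S$ with mean $(\langle\theta,x\rangle-F(x))/(2\tau)$. The reward is
$$X=\frac I{\pi_1}F(x)+\frac{I'}{\pi_2}\,2\tau S .$$
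Its mean is $\langle\theta,x\rangle$. If $|\theta|\le20\Delta$, then $|F|\le40\Delta$, and $X$ has $L^p$ norm at most $\frac14+\frac14$. Such instances are valid. We condition on $|\theta|\le20\Delta$ only at the end.

**Each batch reveals only one copy.** Define a surrogate experiment as follows. In batch $j$, replace $F$ by $F_j$, and give the sign the mean
$$s_{x,j}(\theta)=\operatorname{clip}\Big(\frac{\langle\theta,x\rangle-F_j(x)}{2\tau},\frac12\Big).$$
We claim that the real and surrogate experiments can be coupled to agree with probability at least $1-1/400$.

If $\lambda=1$, they agree unless $|\theta|>20\Delta$, and Markov's inequality proves the claim.

Suppose $\lambda<1$. Call a pull $x$ in batch $j$ *regular* if $|\langle\phi_i-\theta,x\rangle|\le\chi/2$ for all $i\ge j$. For a regular pull,
$$|F_j(x)-\langle\phi_i,x\rangle|\le(j+1)\chi\le i\chi\quad(i>j),\qquad|F_j(x)-\langle\theta,x\rangle|\le\tau .$$
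So the later projections do nothing, $F(x)=F_j(x)$, and the clipping is inactive. Both experiments also return zero whenever $I=0$. With shared randomness, they agree unless the surrogate has an irregular pull with $I=1$.

In the surrogate, the event that time $t$ lies in batch $j$, and the action $x_t$ on that event, are determined before batch $j$ starts. They are therefore independent of $G_j,\dots,G_M$ and of $I_t$. This holds for adaptive grids too. By (7.1), the probability of disagreement is at most
$$n\pi_1\cdot M\cdot2e^{-\ell^2/2}\le1/400.$$

**The surrogate reveals little about $\theta$.** Let the data consist of the policy's randomness, all the copies $\phi_j$, all the indicators, and the signs $S_t$ with $I'_t=1$. These determine the whole surrogate run. We use the van Trees argument [18].

The gradient in $\theta$ of the joint log-density of $\theta$ and the data is
$$Z=-\frac{d}{\Delta^2}\theta+\sum_{j\le M}\frac{\phi_j-\theta}{\sigma^2}+\sum_{t\le n}I'_t\,\frac{S_t\nabla s_t}{1+S_ts_t},$$
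where $s_t$ is the mean of the $t$-th sign. With the data held fixed, $s_t$ is Lipschitz in $\theta$, with $|\nabla s_t|\le1/(2\tau)$ and $|s_t|\le1/2$. The summands of $Z$ are martingale differences. By (7.1),
$$\mathbb E|Z|^2\le\frac{d^2}{\Delta^2}+\frac{Md}{\sigma^2}+\frac{n\pi_2}{3\tau^2}\le\frac{d^2}{\Delta^2}\Big(1+\frac1{100}+\frac1{1200}\Big)\le1.02\,\frac{d^2}{\Delta^2}.$$

Let $\bar\theta$ be the posterior mean. Integration by parts in $\theta$ gives $\mathbb E\langle\bar\theta-\theta,Z\rangle=d$. By Cauchy–Schwarz, $\|\bar\theta-\theta\|^2\ge\Delta^2/1.02$. Hence
$$\|\bar\theta\|^2=\Delta^2-\|\bar\theta-\theta\|^2\le0.02\Delta^2.$$
In the surrogate, therefore, $\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle\bar\theta,\hat x\rangle\le0.15\Delta$.

**Conclusion.** Passing to the real experiment adds at most $2\|\theta\|/\sqrt{400}=0.1\Delta$. Also $\mathbb E|\theta|\ge\sqrt{2/\pi}\,\Delta\ge0.79\Delta$. Thus $\mathbb E\operatorname{gap}(\hat x)\ge0.54\Delta$. The event $|\theta|>20\Delta$ contributes at most $2\,\mathbb E|\theta|^2/(20\Delta)=0.1\Delta$. Conditioning the prior on its complement proves Lemma 7. ∎

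### 7.3 Proof of Theorem 3

For (b), apply Lemma 7 with $n=T$ and the largest permitted $\Delta$ to each action $x_t$.

For (c), apply it to an arm $\hat x$ that maximizes $\langle\hat\theta,x\rangle$. Such an arm satisfies $\operatorname{gap}(\hat x)\le2|\hat\theta-\theta|$.

For (a), fix the grid and an index $j$. Every action up to time $t_j$ is computed from the first $t_{j-1}$ pulls. By Lemma 7 with $n=t_{j-1}$, some instance has
$$R_T\ge c\,t_j\min\{1,(K/t_{j-1})^{1/q}\}.$$
If $T\le K$, take $j=M$. Otherwise put $z=(T/K)^{\alpha_M}>1$, and suppose that the right side is below $cKz$ for every $j$. Then $t_j/K<z\max\{1,t_{j-1}/K\}^{1/q}$ for every $j$. By induction,
$$t_M/K<z^{1+1/q+\dots+1/q^{M-1}}=T/K,$$
which contradicts $t_M=T$. ∎

### 7.4 Proofs of the corollaries

If $M\ge\log_q\log T$, then $0\le\alpha_M-1/p\le2q^{-M}\le2/\log T$. By Theorems 1 and 3, the minimax regret is then $\widetilde\Theta(\min\{T,K^{1/q}T^{1/p}\})$ for both kinds of grid.

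*Corollary 1.* We have $K\le2d^{1+q/2}\le2T$. Within a factor of $2$, $K$ equals $\max\{d^{q/2},d^2\}\max\{1,d^\kappa/M\}^{3(q/2-1)}$. Taking $q$-th roots gives the claim. ∎

*Corollary 2.* The substitution $x_i'=i^bx_i$, $\theta'_i=i^{-b}\theta_i$ turns the first $d$ coordinates into an instance on the unit ball. Restricting play to these coordinates loses at most $d^{-b}$ per pull. With $d=d_*$, the regret is therefore at most
$$Td_*^{-b}+\Lambda K(d_*,M)^{1/q}T^{1/p}\le\Lambda Td_*^{-b}.$$

For the lower bound, take $d=d_*+1$, so that $(K/T)^{1/q}\ge d^{-b}$. Apply Lemma 7 with $n=T$ and $\Delta=c_\varepsilon d^{-b}/\sqrt{\log 2d}$, letting the rewards depend only on $x_1',\dots,x_d'$. For small $c_\varepsilon$ we have $|\theta'|\le20\Delta\le d^{-b}$, and hence $|\theta|\le1$. Some instance then has regret at least $T\Delta/3$. ∎

## 8 Conclusion

We have determined, up to logarithmic factors, how the regret of heavy-tailed linear bandits on the ball depends on the number of batches. The $\log\log T$ law of [1] governs the exponent of the horizon. A second, polynomial law governs the dimension, and it saturates at $d^\kappa$ batches.

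Three questions remain open. The upper bound uses the Euclidean geometry of the arm set, and we do not determine the curve for arbitrary arm sets. For adaptive grids with fewer than $\log_q\log T$ batches, our bounds do not match. Finally, the logarithmic factors are large, and they would have to be reduced before the algorithm is practical.

## Appendix: Proof of Lemmas

### A.1 Proof of Lemma 2

(a) We have $\nabla^jU(x)=v^{-j/2}\,\mathbb E[f(x+\sqrt vG)\,\mathrm{He}_j(G)]$, where $\mathrm{He}_j$ is the $j$-th Hermite tensor. Every symmetric tensor $S$ satisfies $\mathbb E\langle S,\mathrm{He}_j(G)\rangle^2=j!\,|S|_F^2$. Cauchy–Schwarz gives the bound.

(b) Let $P(z)=\psi(z)-\mathbb E\psi(G)-\langle z,\mathbb E\nabla\psi(G)\rangle$. Then $\mathbb EP(G)=0$ and $\mathbb E\nabla P(G)=0$. The Maurey–Pisier inequality [19] states that every smooth, $\gamma$-integrable $F$ satisfies
$$\mathbb E\,e^{F(G)-\mathbb EF(G)}\le\mathbb E\,e^{\frac\pi2\langle\nabla F(G),G'\rangle},$$
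where $G'$ is an independent copy of $G$. Apply it first to $P/(4H)$. Then apply it, for fixed $G'$, to $\frac\pi{8H}\langle\nabla P(\cdot),G'\rangle$. This gives
$$\mathbb E\,e^{P(G)/(4H)}\le\mathbb E\exp\Big(\frac{\pi^2}{16H}\langle\nabla^2\psi(G)G',G''\rangle\Big)=\mathbb E\prod_i(1-\lambda_i^2)^{-1/2}.$$
Here $\lambda_i$ are the eigenvalues of $\frac{\pi^2}{16H}\nabla^2\psi(G)$. Since $\sum_i\lambda_i^2\le(\pi^2/16)^2<1/2$, the right side is at most $\sqrt2$. The variational formula for relative entropy now gives $\mathbb E_QP\le4H(\mathrm{KL}(Q\|\gamma)+\log\sqrt2)$. ∎

### A.2 Proof of Lemma 3

A point of $x_0+A\mathcal X$ has coordinate $t\in[1-3h/4,\,1-h/4]$ along $u$, and its orthogonal part has squared norm at most $h/16$. Since $1-t^2\ge h/8$, the point lies in the cap. Conversely, a point of the cap is within $h/2$ of $x_0$ along $u$, and its orthogonal part has norm at most $\sqrt{2h}$. Thus
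$$x_0+A\mathcal X\subset\mathcal C\subset x_0+6A\mathcal X .$$
The mean reward varies by $2|A\theta|$ on $x_0+A\mathcal X$. On a $\Delta$-good cap, this gives $|A\theta|\le3\Delta/2$.

Let $x^*$ be an optimal arm. For $x\in\mathcal C$,
$$|\langle\hat\theta-\theta,x^*-x\rangle|\le12\,|A(\hat\theta-\theta)|\le\Delta'/4 .$$
If $x\in\mathcal X$ has gap greater than $\Delta$, apply this bound to $x^*+\frac\Delta{\operatorname{gap}(x)}(x-x^*)$, which lies in $\mathcal C$. It follows that, for all $x\in\mathcal X$,
$$|\langle\hat\theta,x^*-x\rangle-\operatorname{gap}(x)|\le\tfrac14\Delta'+\tfrac14\operatorname{gap}(x).$$
In particular, $0\le|\hat\theta|-\langle\hat\theta,x^*\rangle\le\Delta'/4$. Therefore
$$\tfrac34\operatorname{gap}(x)-\tfrac14\Delta'\le|\hat\theta|-\langle\hat\theta,x\rangle\le\tfrac54\operatorname{gap}(x)+\tfrac12\Delta' .$$
The new set thus contains every arm of gap at most $\Delta'$, and only arms of gap at most $3\Delta'$. It is a cap with $h=\min\{2,2\Delta'/|\hat\theta|\}$, and it equals $\mathcal X$ if $\hat\theta=0$. ∎
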